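\documentclass[amsmath,amssymb,showkeys,pre]{revtex4}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ind}{\operatorname{ind}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}{\noindent{\it Proof. }}
\newcommand{\fin}{\hfill$\square$\medskip}

\begin{document}

\title{A complex Parisi formula for the min-max spectrum of the
Thouless-Anderson-Palmer free energy at fixed self-overlap}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
In zero field, spin reversal forces the Thouless-Anderson-Palmer (TAP) free energy of $N$ spins,
restricted to self-overlap $q$, to have a saddle of every order up to about $(1-q)N$. The
corresponding min-max levels are a nonlinear version of the eigenvalues of a random matrix. We
compute their quenched distribution for the Sherrington-Kirkpatrick model and for every finite
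mixture of even $p$-spin interactions, at any temperature. For all $\alpha\in(0,1-q)$ outside a
countable set, the level of order $\alpha N$ converges almost surely. Its limit is given by a
formula of Parisi type in which the order parameter is complex, the Parisi equation is replaced by
an arctangent flow, and minimization is replaced by a topological selection of a saddle point.
The same formula holds for soft spins in a smooth even potential with bounded derivatives of
order two and higher. For the Sherrington-Kirkpatrick model in its glassy phase, at the
equilibrium self-overlap, we show that the edge of this spectrum is the static free energy.
\end{abstract}

\keywords{Spin glasses, TAP equations, Morse theory, free convolution}

\maketitle

\section{Introduction}

A glassy landscape has a huge number of stationary points, but Morse theory organizes almost all
of them into pairs that cancel. The few that remain are imposed by the topology of configuration
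space and survive every deformation. For an even function on a sphere in $\R^N$, once antipodal
points are identified, exactly one remains for each number of unstable directions. If the function
is a random quadratic form, these points are eigenvectors and their levels follow Wigner's law.
Here we ask what replaces Wigner's law for the free energy of a spin glass.

The stationary points of the Thouless-Anderson-Palmer (TAP) free energy \cite{tap} of the
Sherrington-Kirkpatrick (SK) model have been studied since the work of Bray and Moore \cite{bm}.
Annibale, Cavagna, Giardina, Parisi and Trevigne \cite{acgpt} used the Becchi-Rouet-Stora-Tyutin
(BRST) supersymmetry to reduce their quenched count to the static Parisi functional. They
attributed this reduction to the topological information carried by the supersymmetry, which is
indeed a form of Morse theory \cite{witten,kurchan}. Two limitations are stated in their paper.
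The calculation is controlled only where minima prevail over saddles, and there is no rule for
choosing among the solutions of the saddle point equations. In particular, the parameter $B$ that
enters the determinant of the Hessian is set to zero. Solutions that break the supersymmetry have
since been examined in \cite{abm,pr,dcl}.

Rigorous work has dealt mostly with the extremes of the landscape or with averages. The optimum
of the TAP functional gives the free energy \cite{cp,cps}. Legendre formulas of supersymmetric type
have been related to expected counts and to large deviations \cite{boursier,pei}. Saddles of
extensive order have been counted on average in spherical models \cite{aba}. An extension of the
Parisi formula gives the energy reached by stable algorithms \cite{subag,ams,hs}. We know of no
published result that locates the topologically imposed saddles of extensive order in a typical
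sample of an Ising model.

In the present work we determine their levels, in zero field, for finite mixtures of even
interactions and at fixed self-overlap. They are again given by a functional of Parisi type, with
three changes. The order parameter is a complex function, which takes the place of $B$. The
Parisi equation becomes a fully nonlinear equation driven by an arctangent. Finally, the functional
is neither minimized nor maximized: the relevant saddle point is selected by the same homological
rule that defines the levels. For this problem, therefore, both limitations above can be overcome.
The limit is obtained at every continuity point of the resulting quantile function.

The proof uses neither replicas nor convexity. We shrink the sphere to a point, let the single-site
potential evolve, and show that a suitable min-max value stays almost constant. Three earlier ideas
enter. Moving along the radius, with uniform control of the Hessian, comes from Subag's algorithm
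\cite{subag}. The link between the Legendre transform of the Parisi equation and the edge of a free
convolution is used by Jekel, Sandhu and Shi \cite{jss}. Min-max over auxiliary variables is the
method of Chaperon, Sikorav and Viterbo for nonconvex Hamilton-Jacobi equations
\cite{chaperon,viterbo}.

In section II we define the levels and the functional, and state the main result for soft spins
(Theorem 1). Section III contains its proof. In section IV we pass to the TAP free energy
(Theorem 2) and compare the edge of the SK spectrum with the statics (Theorem 3). Section V
gives our conclusions.

\section{Two min-max problems, one value}

\subsection{The levels of the landscape}

Let $\xi(t)=\sum_p\gamma_p^2t^p$ be a finite sum over even $p\ge2$, and let
\begin{equation}
H(x)=\sum_p\gamma_pN^{(1-p)/2}\sum_{i_1,\dots,i_p}J_{i_1\dots i_p}x_{i_1}\cdots x_{i_p},
\qquad \E\,H(x)H(x')=N\xi(x\cdot x'/N),
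\end{equation}
with independent standard Gaussian couplings. The temperature is included in $\xi$, so that the SK
model is $\xi(t)=\beta^2t^2/2$. Put $S_q=\{x\in\R^N:|x|^2=qN\}$ and, for $0<q<1$,
$T_q=S_q\cap[-1,1]^N$. On $T_q$ we consider
\begin{equation}
F_{TAP}(m)=\frac1N\Big[H(m)+\sum_is(m_i)\Big]+O_q,\qquad
O_q=\tfrac12\big[\xi(1)-\xi(q)-(1-q)\xi'(q)\big],
\end{equation}
where $s(m)=-\frac{1+m}2\log\frac{1+m}2-\frac{1-m}2\log\frac{1-m}2$. This is $-\beta/N$ times the
usual TAP free energy, so that in our convention the states are maxima.

We first treat soft spins. A potential $V:\R\to\R$ is {\it regular} if it is even and smooth, and
each of its derivatives of order at least two is bounded. We fix $L\ge\sup|V''|$ and put
\begin{equation}
F_V(x)=\frac1N\Big[H(x)+\sum_iV(x_i)\Big],\qquad x\in S_q .
\end{equation}

For a compact set $A=-A$ not containing the origin, let $\varpi$ be the mod 2 \v Cech class of the
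double cover $A\to A/\pm$. The index $\ind A$ is the largest $k$ such that $\varpi^{k-1}\neq0$. We
use its standard properties \cite{fr}. It does not decrease under odd continuous maps, and it is
subadditive under unions. It equals $k$ on a $(k-1)$-sphere and is at most $\dim A+1$. Small closed
symmetric neighbourhoods of $A$ have the same index as $A$. The {\it min-max levels} of an even
function $F$ are
\begin{equation}
c_k(F)=\sup\{c:\ \ind\{F\ge c\}\ge k\}.
\end{equation}
Thus $c_1$ is the maximum. We list the eigenvalues of a symmetric matrix as
$\lambda_1\ge\lambda_2\ge\cdots$. For $F=x\cdot Jx/2N$ on $S_q$ one has $c_k=q\lambda_k(J)/2$.

We say that a stationary point has {\it order} $\ell$ if its Hessian has at most $\ell$ positive
eigenvalues and at least $\ell$ nonnegative ones. For a nondegenerate point, $\ell$ is the number
of unstable directions.

\subsection{A rule for selecting a saddle point}

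Let $\mathcal M$ be a closed manifold and $Q$ a nondegenerate quadratic form on $\R^d$ with $d_+$
positive squares. Let $f$ be smooth on $\mathcal M\times\R^d$, with $f-Q$ and its gradient bounded.
The stationary points of $f$ then lie in a compact set. For large $C$, in homology mod 2,
\[
H_{*+d_+}(\mathcal M\times\R^d,\{f\ge C\})\cong H_*(\mathcal M).
\]
For $0\ne e\in H_*(\mathcal M)$, let $c(e,f)$ be the supremum of the numbers $c$ such that the
corresponding relative class is represented in $\{f\ge c\}$. We need three standard facts about
these numbers \cite{viterbo}.

\begin{itemize}
\item[(M1)] $|c(e,f)-c(e,f')|\le\sup|f-f'|$.
\item[(M2)] $c(e,f)$ is the value of $f$ at a stationary point of order $\deg e+d_+$.
\item[(M3)] For a sum of functions of separate variables, $c(e\times e',f\oplus f')=c(e,f)+c(e',f')$.
\end{itemize}

The first is immediate. For Morse functions, (M2) is read from the filtered Morse complex, and (M3)
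is the K\"unneth formula together with the splitting of a filtered complex over a field into
unpaired generators and cancelling pairs \cite{bar}. The general case follows by approximation.

Take $d=0$, $\mathcal M=S_q/\pm$, and let $e_k$ be the nonzero class of degree $k-1$. Duality
between homology and cohomology, applied at regular values, gives $c(e_k,F_V)=c_k(F_V)$. When
$\mathcal M$ is a point we write simply $c(f)$. This number is the minimum of $f$ if $Q>0$, and a
mountain pass value if $Q$ has signature $(1,1)$.

\subsection{The complex Parisi functional}

Fix $\alpha\in(0,1)$ and a regularization $\eta\in(0,1)$, and put $v(t)=\xi''(t)+\eta$. For
$a=(b,y)\in\R\times(0,\infty)$ let $\omega=b+i(y+\eta)$ and
\begin{equation}
h(t,a;D)=b+\frac{v(t)}{y}\,\big[\arg(\omega-D)-\pi\alpha\big],\qquad D\in\R,
\label{h}
\end{equation}
with the argument in $(0,\pi)$. Let $t_j=jq/n$ and $I_j=[t_{j-1},t_j)$. An $n$-step order parameter
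is a vector ${\bf a}=(a_1,\dots,a_n)$. We solve
\begin{equation}
\partial_tU+\tfrac12\,h(t,a_j;\partial_x^2U)=0\quad(t\in I_j),\qquad U(q,x)=V(x),
\label{pde}
\end{equation}
and we define
\begin{equation}
\mathcal P({\bf a})=U_{\bf a}(0,0).
\end{equation}
Solvability is discussed in section III.C. For the Ising entropy $\omega-s''(m)=(1-m^2)^{-1}+\omega$,
so $\omega$ sits where $B$ sits in the determinant of \cite{acgpt}.

To apply the selection rule we must specify the functional at infinity. The derivatives of $h$ are
\begin{equation}
\partial_Dh=\frac{v\,(y+\eta)}{y\,|\omega-D|^2},\qquad \partial_bh=1-\partial_Dh,\qquad
\partial_yh=\frac v{y^2}\Big[\pi\alpha-\arg(\omega-D)+\frac{y\,(b-D)}{|\omega-D|^2}\Big].
\label{dh}
\end{equation}
Choose in turn $y_1>\sqrt{v(q)}$, then $b_0$ large, and then $y_0>0$ small. Set
\[
R=[-b_0,b_0]\times[y_0,y_1],\qquad R'=[-2b_0,2b_0]\times[y_0/2,2y_1].
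\]
By (\ref{dh}) this can be done so that, for $a\in R'$, $|D|\le L$ and $0\le t\le q$,
\begin{equation}
\partial_bh>0\ \text{ if }y\ge y_1,\qquad \partial_bh<0\ \text{ if }y\le y_0,\qquad
\pm\partial_yh>0\ \text{ if }\pm b\ge b_0 .
\label{signs}
\end{equation}
These are the signs of the saddle $b(y-\bar y)$, where $\bar y=(y_0+y_1)/2$, and we continue
$\mathcal P$ by this saddle.

Take smooth maps $b\mapsto\hat b\in[-2b_0,2b_0]$ and $y\mapsto\hat y\in[y_0/2,2y_1]$ that equal the
identity on $[-b_0,b_0]$ and $[y_0,y_1]$ respectively, and have slope in $[0,1)$ elsewhere. Put
\begin{equation}
\Theta({\bf a})=\sum_j\big[b_j(y_j-\bar y)-\hat b_j(\hat y_j-\bar y)\big].
\end{equation}
Each summand vanishes on $R$ together with its gradient. Outside $R$ its derivatives have the signs
in (\ref{signs}): its $b$-derivative is positive for $y>y_1$ and negative for $y<y_0$, and its
$y$-derivative has the sign of $b$ for $|b|>b_0$. We define
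\begin{equation}
P_{n,\eta}(\alpha)=c\big(\,{\bf a}\mapsto\mathcal P(\hat{\bf a})+\Theta({\bf a})\,\big).
\label{Pn}
\end{equation}
We shall see that the continuation creates no stationary points, so that $P_{n,\eta}(\alpha)$ is a
stationary value of $\mathcal P$ itself. The cutoffs may be any that meet the conditions above, and
they do not depend on $n$. Nothing in (\ref{Pn}) depends on $N$.

\begin{theorem}
Let $\xi$ be a finite even mixture, $V$ a regular potential, $q>0$ and $\alpha,\eta\in(0,1)$. There
are $n_0$ and $\kappa>0$ such that, for each $n\ge n_0$ and all large $N$, with probability at least
$1-e^{-\kappa N^2}$,
\begin{equation}
\begin{aligned}
c_k(F_V)&\le P_{n,\eta}(\alpha)+2q\sqrt\eta&&\text{for all }k\ge(\alpha+4\sqrt\eta)N,\\
c_k(F_V)&\ge P_{n,\eta}(\alpha)-2q\sqrt\eta&&\text{for all }k\le(\alpha-4\sqrt\eta)N.
\end{aligned}
\label{main}
\end{equation}
The function
\begin{equation}
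E_V(\alpha)=\limsup_{\eta\to0}\ \limsup_{n\to\infty}\ P_{n,\eta}(\alpha)
\label{EV}
\end{equation}
is finite and nonincreasing on $(0,1)$. At each of its continuity points the upper limits can be
replaced by lower limits, and $c_{\lceil\alpha N\rceil}(F_V)\to E_V(\alpha)$ almost surely.
\end{theorem}

In particular, the empirical distribution of the $N$ levels converges weakly, almost surely, to the
image of the uniform measure on $(0,1)$ under $E_V$.

\section{The quenched calculation}

\subsection{Following a min-max value}

The derivative of a min-max value along a deformation depends only on stationary points of the
appropriate order.

\begin{lemma}
Let $f_t$, $t'\le t\le t''$, be a smooth family of functions as in section II.B, with $f_t-Q$, its
gradient and $\partial_tf_t$ uniformly bounded. Suppose that $\partial_tf_t\le\gamma$ at every
stationary point of $f_t$ of order $\ell=\deg e+d_+$. Then
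$c(e,f_{t''})-c(e,f_{t'})\le\gamma(t''-t')$. The same holds with both inequalities reversed.
\end{lemma}

\pf Embed $\mathcal M\times\R^d$ in a Euclidean space. Let $\chi$ be a compactly supported cutoff
equal to one near a compact set outside which $|\nabla f_t|\ge1$ for all $t$. Put
$f^u_t(z)=f_t(z)+\chi(z)\,u\cdot z$. For small $u$ all stationary points lie in that compact set. By
the theorems of Sard and Fubini, for almost every small $u$ the function $f_t^u$ is Morse for almost
every $t$.

Fix such a $u$. By (M1), $\varphi(t)=c(e,f_t^u)$ is Lipschitz. Consider a time $t$ at which $\varphi$
is differentiable and $f_t^u$ is Morse. At nearby times the stationary points form finitely many
smooth branches, each of constant order. By (M2), $\varphi$ agrees with the value on one branch of
order $\ell$ along a sequence of times tending to $t$. Hence $\varphi'(t)$ equals $\partial_tf_t$ at
a stationary point of $f_t^u$ of order $\ell$.

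As $u\to0$, such points can accumulate only at stationary points of the unperturbed family that have
order $\ell$, because the definition of order is closed under limits. By compactness
$\varphi'\le\gamma+o(1)$ almost everywhere, uniformly in $t$. We integrate and let $u\to0$. The
reversed statement has the same proof.\fin

\subsection{The spectrum of the Hessian}

Let $\nu\boxplus{\rm sc}_v$ be the free convolution of a probability measure $\nu$ with the
semicircle law of variance $v$. It is weakly continuous in $(\nu,v)$. For ${\rm Im}\,z>0$ its
Stieltjes transform is the unique solution with ${\rm Im}\,g<0$ of
\begin{equation}
g=\int\frac{\nu(dD)}{z-vg-D}.
\label{pastur}
\end{equation}
Let $\mathsf G$ be a GOE matrix with off-diagonal variance $1/N$. Pastur's theorem states that
$\nu\boxplus{\rm sc}_v$ is the limiting spectral law of $\sqrt v\,\mathsf G$ plus a deterministic
diagonal matrix whose spectral law tends to $\nu$ \cite{pastur,biane}.

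\begin{lemma}
For each $\eps>0$ there is $\kappa>0$ such that the following holds for large $N$ with probability
at least $1-e^{-\kappa N^2}$. For all $x$ with $t=|x|^2/N\le q$, and all $D\in[-L,L]^N$ with
empirical law $\nu$, the spectral law of $\nabla^2H(x)+{\rm diag}(D)$ is within L\'evy distance
$\eps$ of $\nu\boxplus{\rm sc}_{\xi''(t)}$.
\end{lemma}

\pf Differentiating the covariance shows that, at fixed $x$, the Hessian has the law of
\[
\sqrt{\xi''(t)}\,\mathsf G+\frac{\sqrt{\xi'''(t)}}N\,(xZ^T+Zx^T)
+\frac{\sqrt{\xi''''(t)}}{N^{3/2}}\,Z_0\,xx^T,
\]
where $Z\in\R^N$ and $Z_0\in\R$ are standard Gaussian and the three terms are independent. The last
two terms together have rank at most two.

Let $\Delta(x,D)$ be the bounded-Lipschitz distance between the two laws in the statement. It
suffices to make $\Delta$ uniformly small. Pastur's theorem, applied along subsequences on which
$(t,\nu)$ converges, gives $\sup_{x,D}\E\Delta\to0$. By the Hoffman-Wielandt inequality, $\Delta$ is
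an $N^{-1/2}$-Lipschitz function of the Hessian in Hilbert-Schmidt norm. The covariance operator of
the Hessian has norm $O(1/N)$. Gaussian concentration therefore bounds the probability of any fixed
deviation by $e^{-\kappa'N^2}$.

Outside an event of probability $e^{-\kappa'N^2}$ all couplings are at most $N$ in modulus. The
Hessian is then Lipschitz in $x$ with a constant polynomial in $N$. It is thus enough to control
$\Delta$ on a net of pairs $(x,D)$ of cardinality $e^{O(N\log N)}$, and a union bound concludes.\fin

We now explain the choice (\ref{h}). Let $\rho=\nu\boxplus{\rm sc}_{v(t)}$, and let $\rho_\eta$ be
its ordinary convolution with the Cauchy law of width $\eta$. Define $\Lambda(t,\nu)$ by
$\rho_\eta((\Lambda,\infty))=\alpha$. Since $\rho_\eta$ has a positive density, $\Lambda$ is well
defined and continuous. Write
\[
\bar h(t,a;\nu)=\int h(t,a;D)\,\nu(dD).
\]
The next lemma expresses the quantile, which is nonlinear in $\nu$, as a stationary value of
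functionals that are linear in $\nu$.

\begin{lemma}
Let $\nu$ be supported in $[-L,L]$. If $\nabla_a\bar h(t,a;\nu)=0$, then
$\bar h(t,a;\nu)=\Lambda(t,\nu)$. Consequently $|\bar h-\Lambda|\to0$ as $|\nabla_a\bar h|\to0$,
uniformly in $a\in R$, $t\in[0,q]$ and $\nu$.
\end{lemma}

\pf Put $g=\int(\omega-D)^{-1}\nu(dD)$. By (\ref{dh}) the two stationarity equations read
\begin{equation}
v\,{\rm Im}\,g=-y,\qquad \int\arg(\omega-D)\,\nu(dD)-y\,{\rm Re}\,g=\pi\alpha.
\label{stat}
\end{equation}
The first says that $z=\omega+vg$ equals $\lambda+i\eta$, with $\lambda=b+v\,{\rm Re}\,g$. Thus $g$
solves (\ref{pastur}) and is the Stieltjes transform of $\rho$ at $z$. On the upper half-plane,
\[
\int\log(z-x)\,\rho(dx)=\int\log\big(z-vg(z)-D\big)\,\nu(dD)+\frac v2\,g(z)^2,
\]
because both sides have derivative $g(z)$ and their difference vanishes at $i\infty$. The imaginary
part of the left side is $\pi\rho_\eta((\lambda,\infty))$. By (\ref{stat}), that of the right side is
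$\pi\alpha$. Hence $\lambda=\Lambda$. Inserting the second equation of (\ref{stat}) in (\ref{h}) gives
$\bar h=b+v\,{\rm Re}\,g=\Lambda$. The uniform statement follows from continuity and the compactness
of the set of triples $(t,a,\nu)$.\fin

\subsection{The evolution equation}

Let ${\bf a}\in R'^{\,n}$. Differentiating (\ref{pde}) twice, $w=\partial_x^2U$ must solve
\begin{equation}
\partial_tw+\tfrac12\,\partial_x\big(\partial_Dh(t,a_j;w)\,\partial_xw\big)=0,\qquad w(q,\cdot)=V''.
\label{weq}
\end{equation}
For $|D|\le L+1$, the coefficient $\partial_Dh$ lies between two positive constants independent of $n$
and ${\bf a}$. We modify $h$ for larger $|D|$ so that this is true everywhere. On each $I_j$,
(\ref{weq}) is then a smooth, uniformly parabolic quasilinear equation. It has a unique bounded
classical solution, whose derivatives are bounded and which depends smoothly on the parameters
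\cite[Chs.~IV, V]{lsu}. The maximum principle gives $|w|\le L$, so the modification plays no role.
The function $U=V+\frac12\int_t^qh\,dt'$ solves (\ref{pde}), and it is even in $x$ by uniqueness.

We need one estimate that is uniform in $n$. Regard (\ref{weq}) as a linear equation in divergence
form with a measurable coefficient. By the De Giorgi-Nash theorem \cite[Ch.~III, \S10]{lsu}, $w$ is
H\"older continuous on $[0,q]\times\R$. The constants depend only on the ellipticity bounds, on $L$
and on $\sup|V'''|$.

Let $\theta$ be $b_j$ or $y_j$. Differentiating (\ref{pde}) in $\theta$ and applying the Feynman-Kac
formula, we obtain
\begin{equation}
\partial_\theta U(t,x)=\frac12\,\E\int_{I_j\cap[t,q]}\partial_\theta h\big(t',a_j;w(t',X_{t'})\big)\,dt',
\qquad dX=\sqrt{\partial_Dh}\;dW,\quad X_t=x,
\label{fk}
\end{equation}
where $W$ is a Brownian motion and $\partial_Dh$ is evaluated along the solution.

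\begin{lemma}
There is a sequence $\eps_n\to0$, independent of $N$, with the following property. Let $x\in\R^N$ and
$t<t_j$, and suppose that $\frac1N\sum_iU_{\hat{\bf a}}(t,x_i)+\Theta({\bf a})$ is stationary with
respect to $a_j$. Then $a_j\in R$. If moreover $t\in I_j$, and $\nu$ is the empirical law of the
numbers $w(t,x_i)$, then $|\nabla_a\bar h(t,a_j;\nu)|\le\eps_n$.
\end{lemma}

\pf Suppose $y_j>y_1$. By (\ref{signs}) and (\ref{fk}), the $b_j$-derivative of the first term is
nonnegative, while that of $\Theta$ is positive. This contradicts stationarity. The other three sides
of $R$ are treated in the same way, so $a_j\in R$. Stationarity then reduces to
$\sum_i\partial_\theta U(t,x_i)=0$ for $\theta=b_j,y_j$.

Let $t\in I_j$. The integral in (\ref{fk}) runs over a time at most $q/n$, and $X$ has bounded
volatility. The H\"older estimate gives
\[
\partial_\theta U(t,x_i)=\frac{t_j-t}2\,\big[\partial_\theta h(t,a_j;w(t,x_i))+o(1)\big]
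\]
as $n\to\infty$, uniformly in all the other variables. We average over $i$ and divide by $t_j-t$.\fin

Taking $t=0$ and $x=0$ shows that $P_{n,\eta}(\alpha)$ is attained at a stationary point of
$\mathcal P$ in $R^n$. By (\ref{dh}) and (\ref{fk}), with $X_0=0$, the saddle point equations are
\begin{equation}
\E X_{t_j}^2=t_j,\qquad
\int_{I_j}v(t)\,\E\Big[\arg(\omega_j-w)-y_j\,{\rm Re}\,\frac1{\omega_j-w}-\pi\alpha\Big]dt=0,
\label{saddle}
\end{equation}
where $w=w(t,X_t)$. The first is the familiar self-consistency of the overlap. The second fixes the
fraction of unstable directions at each step.

\subsection{Shrinking the sphere}

We can now prove Theorem 1. Adding a free semicircle of variance $\eta$ moves a law by at most
$2\sqrt\eta$ in L\'evy distance. Convolution with the Cauchy law of width $\eta$ moves it by at most
$\sqrt{\eta/\pi}$. Take $\eps=\sqrt\eta/4$ in Lemma 2 and work on the resulting event. Every matrix
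$K=\nabla^2H(x)+{\rm diag}(D)$ of that lemma then satisfies
\begin{equation}
\begin{aligned}
\lambda_i(K)&\le\Lambda(t,\nu)+3\sqrt\eta&&\text{for }i>(\alpha+3\sqrt\eta)N,\\
\lambda_i(K)&\ge\Lambda(t,\nu)-3\sqrt\eta&&\text{for }i\le(\alpha-3\sqrt\eta)N.
\end{aligned}
\label{quant}
\end{equation}
From here on the argument is deterministic.

For $0\le t\le q$ define, on $(S_1/\pm)\times\R^{2n}$,
\begin{equation}
f_t(\sigma,{\bf a})=\frac1N\Big[H(\sqrt t\,\sigma)+\sum_iU_{\hat{\bf a}}(t,\sqrt t\,\sigma_i)\Big]
+\Theta({\bf a}).
\label{interp}
\end{equation}
This differs from the form $Q=\sum_jb_j(y_j-\bar y)$ by a bounded function with bounded gradient. It
is continuous in $t$ in the uniform norm, and smooth in the interior of each $I_j$.

At both ends the variables separate. At $t=q$ we have $f_q=F_V\oplus\Theta$, and the only stationary
value of $\Theta$ is zero. At $t=0$ the function does not depend on $\sigma$. By (M2) and (M3),
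\begin{equation}
c(e_k,f_q)=c_k(F_V),\qquad c(e_k,f_0)=P_{n,\eta}(\alpha).
\label{ends}
\end{equation}

Let $t$ be interior to $I_j$, and let $(\sigma,{\bf a})$ be a stationary point of $f_t$ of order
$k-1+n$. Put $x=\sqrt t\,\sigma$ and $D_i=w(t,x_i)$, and let $\nu$ and $K$ be as above. Stationarity in
$\sigma$ means that $\partial_iH(x)+\partial_xU(t,x_i)=\mu x_i$ for some multiplier $\mu$. By Lemma 4,
$a_j\in R$. Since $dx/dt=x/2t$ and $|x|^2=tN$, equation (\ref{pde}) yields
\begin{equation}
\partial_tf_t=\tfrac12\big[\mu-\bar h(t,a_j;\nu)\big].
\label{key}
\end{equation}

The two terms in (\ref{key}) nearly cancel. Lemmas 3 and 4 give $|\bar h-\Lambda(t,\nu)|\le\sqrt\eta$ for
$n\ge n_0$, with $n_0$ independent of $N$. The multiplier is fixed by the order of the point. Indeed,
the $\sigma$-block of the Hessian of $f_t$ is $t/N$ times the restriction of $K-\mu$ to $x^\perp$. This
block has codimension $2n$ in the full Hessian, and $x^\perp$ has codimension one in $\R^N$. Hence
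$K-\mu$ has at most $k+n$ positive eigenvalues and at least $k-1-n$ nonnegative ones. In other words,
\begin{equation}
\lambda_{k+n+1}(K)\le\mu\le\lambda_{k-n-1}(K),
\label{inter}
\end{equation}
where an inequality is void if its subscript is outside $\{1,\dots,N\}$.

If $k\ge(\alpha+4\sqrt\eta)N$ and $N$ is large, (\ref{quant}) and (\ref{inter}) give
$\partial_tf_t\le2\sqrt\eta$. If $k\le(\alpha-4\sqrt\eta)N$, they give $\partial_tf_t\ge-2\sqrt\eta$. We
apply Lemma 1 on compact subintervals of the interior of each $I_j$, and reach the endpoints by (M1).
Together with (\ref{ends}), this proves (\ref{main}).

Let $E_V^-$ be defined as in (\ref{EV}) with lower limits. For $\alpha_1<\alpha<\alpha_2$, the bounds
(\ref{main}) and the Borel-Cantelli lemma give, almost surely,
\begin{equation}
E_V(\alpha_2)\le\liminf_Nc_{\lceil\alpha N\rceil}(F_V)\le\limsup_Nc_{\lceil\alpha N\rceil}(F_V)
\le E_V^-(\alpha_1)\le E_V(\alpha_1).
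\label{sandwich}
\end{equation}
The usual net bound on the norm of a Gaussian tensor shows that, almost surely for large $N$,
\begin{equation}
|H(x)|\le CN,\qquad|\nabla H(x)|\le C\sqrt N\qquad\text{for }|x|^2\le\max(1,q)N.
\label{lip}
\end{equation}
The levels are therefore bounded, and by (\ref{sandwich}) $E_V$ is finite and nonincreasing. The same
inequalities give $E_V(\alpha+)\le E_V^-(\alpha)\le E_V(\alpha)$, and they give convergence at
continuity points. Theorem 1 is proved.

As a check, take $V=0$. Then $w=0$, and Lemma 3 reduces the functional to an integral of semicircle
quantiles. For $\xi(t)=\beta^2t^2/2$ one recovers Wigner's law.

\section{Connections with the TAP and static free energies}

\subsection{From soft spins to the TAP free energy}

The entropy is not a regular potential, and we approximate it by
\begin{equation}
V_L(x)=\max_{|m|\le1}\Big[s(m)-\frac L2(x-m)^2\Big].
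\end{equation}
The maximizer $m=m_L(x)$ solves $x=m+L^{-1}\tanh^{-1}m$. It is odd and smooth in $x$, and $|m|\le|x|$.
We have $V_L'=-\tanh^{-1}m$ and $V_L''=-(1-m^2+1/L)^{-1}$. Since $dm/dx=-(1-m^2)V_L''$, all higher
derivatives are bounded, and $V_L$ is regular.

\begin{theorem}
Let $\xi$ be a finite even mixture and $0<q<1$.

(a) For $k<(1-q)N$, the level $c_k(F_{TAP})$ is attained at a stationary point of order $k-1$ of
$F_{TAP}$ restricted to $S_q\cap(-1,1)^N$.

(b) The function $E_{TAP}(\alpha)=O_q+\limsup_{L\to\infty}E_{V_L}(\alpha)$ is finite and nonincreasing
on $(0,1-q)$. At each of its continuity points the upper limit is a limit, and
$c_{\lceil\alpha N\rceil}(F_{TAP})\to E_{TAP}(\alpha)$ almost surely.
\end{theorem}

\pf Write $G=N^{-1}[H+\sum_is(m_i)]$ and $G_L=F_{V_L}$. The levels of $G$ are taken on $T_q$.
Let $k<(1-q)N$. The $(k-1)$-skeleton of the cube is $(k-2)$-connected, so it receives an odd map from
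the $(k-1)$-sphere. Its points have $|m|^2>qN$ and can be scaled down to $T_q$. Thus $\ind T_q\ge k$.
Since $V_L\ge s$ on $[-1,1]$,
\begin{equation}
\min_{T_q}G\le c_k(G)\le c_k(G_L).
\label{easy}
\end{equation}

(a) Fix $N$. As $L\to\infty$, the compact sets $\{G_L\ge c\}$ decrease to $\{m\in T_q:G\ge c\}$. The
neighbourhood property of the index gives $c_k(G_L)\to c_k(G)$. By (M2), $c_k(G_L)$ is attained at a
point $x$ of order $k-1$, where
\[
\nabla H(x)-\tanh^{-1}m=\mu x,\qquad m_i=m_L(x_i).
\]
Taking the scalar product with $x$ bounds $\mu$ from above, uniformly in $L$. For a lower bound, the
order of $x$ gives $\mu\ge\lambda_{k+1}(\nabla^2H+{\rm diag}\,V_L''(x_i))$. At least $k+1$ coordinates
satisfy $m_i^2\le qN/(N-k)<1$, and on these $V_L''$ is bounded uniformly in $L$. Hence $\mu$ is
bounded, and so is $\tanh^{-1}m$. Along a subsequence $x$ converges to a point of the open cube. Since
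$V_L\to s$ in $C^2$ on compact subsets of $(-1,1)$, the limit has the required properties.

(b) Assume (\ref{lip}), and let $k'<(1-q)N$ and $0<\eps<q/2$. The set
$\{G_L\ge c_{k'}(G_L)-\eps\}$ has index at least $k'$. By (\ref{easy}), $G_L$ is bounded below on it,
uniformly in $L$ and $N$. Its points $x$ and their images $m=m_L(x)$ therefore satisfy
\begin{equation}
|x-m|\le C\sqrt{N/L},\qquad G(m)\ge G_L(x)-\frac C{\sqrt L},\qquad
q-\frac C{\sqrt L}\le\frac{|m|^2}N\le q.
\label{prox}
\end{equation}
We must push these images back to $T_q$. Split the image set into closed parts $A_0$ and $A_1$, on
which $N^{-1}\sum_im_i^2(1-m_i^2)$ is respectively at most $\eps$ and at least $\eps$.

A point of $A_0$ has at most $11\eps N$ coordinates with $1/3<|m_i|<2/3$. For large $L$ it also has a
coordinate with $|m_i|>1/3$, because $\eps<q/2$. Apply to each coordinate the odd piecewise linear map
that sends $[0,1/3]$ to $0$ and $[2/3,1]$ to $1$. This takes $A_0$ into a cubical complex of dimension
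at most $11\eps N$, and the image avoids the origin. Thus $\ind A_0\le11\eps N+1$, and by subadditivity
$\ind A_1\ge k'-11\eps N-1$.

On $A_1$ apply $m_i\mapsto m_i+\eps m_i(1-m_i^2)$. This odd map preserves the cube and raises $|m|^2/N$
by at least $2\eps^2$, hence above $q$ when $L$ is large. We then scale down to $T_q$. The total
displacement is $O(\eps\sqrt N)$. By (\ref{lip}) and the uniform continuity of $s$,
\begin{equation}
c_k(G)\ge c_{k'}(G_L)-\delta(\eps)\qquad\text{for }k\le k'-11\eps N-1,\quad L\ge L(\eps),
\label{hard}
\end{equation}
where $\delta(\eps)\to0$, and neither $\delta$ nor $L(\eps)$ depends on $N$.

Combining (\ref{easy}), (\ref{hard}) and (\ref{sandwich}), we find for $\alpha_1<\alpha<\alpha_2<1-q$
that, almost surely,
\[
\limsup_LE_{V_L}(\alpha_2)\le\liminf_Nc_{\lceil\alpha N\rceil}(G)
\le\limsup_Nc_{\lceil\alpha N\rceil}(G)\le\liminf_LE_{V_L}(\alpha_1).
\]
The conclusion follows as it did from (\ref{sandwich}).\fin

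The limiting law is in general not a semicircle. At $\xi=0$, a stationary point of order $j$ has $j$
vanishing coordinates, and all the others have a common modulus. Part (a) then gives
$E_{TAP}(\alpha)=\alpha\log2+(1-\alpha)\,s\big(\sqrt{q/(1-\alpha)}\big)$. By (\ref{lip}), the SK levels
differ from these by $O(\beta)$.

\subsection{The edge of the spectrum and the statics}

A formal limit, which is not used in the proofs, shows how (\ref{pde}) contains the Parisi equation.
Put $\alpha=\eta=0$ and let $y\to0$ with $b>D$. Then $h$ becomes $b+\xi''/(b-D)$. For smooth $b(t)$,
the Legendre transform $\Phi(t,u)=\max_x[ux+U(t,x)-b(t)x^2/2]$ satisfies
\[
\partial_t\Phi+\tfrac12\big[\xi''\,\partial_u^2\Phi+b'(\partial_u\Phi)^2+b\big]=0 .
\]
With $b'=\xi''\zeta$ and $b(q)=0$ this is the Parisi equation with order parameter $\zeta$, and the last
term supplies the usual correction $-\frac12\int t\,\xi''\zeta\,dt$. In the language of \cite{acgpt},
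$b(q)=0$ is the choice $B=0$, and $\zeta(q-)$ is the largest breaking point. For the SK model we can
prove the corresponding statement about the levels.

We use the following results. Let $\beta>1$ and let $\zeta$ be the distribution function of the Parisi
measure. Let $\Phi$ now solve
$\partial_t\Phi+\frac{\beta^2}2[\partial_u^2\Phi+\zeta(\partial_u\Phi)^2]=0$ with
$\Phi(1,u)=\log2\cosh u$. The limit of $N^{-1}\log Z$ is \cite{talagrand}
\[
\mathcal F=\Phi(0,0)-\frac{\beta^2}2\int_0^1t\,\zeta(t)\,dt.
\]
Lopatto \cite{lopatto} has proved that the support of the Parisi measure is an interval $[0,q_\beta]$,
with $0<q_\beta<1$.

Let $dY=\beta^2\zeta\,\partial_u\Phi\,dt+\beta\,dW$ with $Y_0=0$, and put $M_t=\partial_u\Phi(t,Y_t)$.
This is a martingale in $[-1,1]$ with volatility $\varsigma_t=\beta\,\partial_u^2\Phi\in(0,\beta]$. The
function $\E M_t^2$ is $C^1$ on $[0,1]$ and equals $t$ on the support
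(see \cite{ac} and \cite[\S2]{lopatto}). Finally, by the theorem of Chen and Panchenko \cite{cp},
$\limsup_N\E\max_{T_{q_\beta}}F_{TAP}\le\mathcal F$.

\begin{theorem}
For the SK model in zero field with $\beta>1$ and $q=q_\beta$, we have
$\lim_{\alpha\downarrow0}E_{TAP}(\alpha)=\mathcal F$.
\end{theorem}

\pf The upper bound follows from $c_k\le c_1$, the result of \cite{cp} and Gaussian concentration.

For the lower bound we use the martingale $M$, as the algorithms of \cite{ams,jss} do. Since $\zeta=1$
on $[q,1]$, we have $\Phi(q,u)=\log2\cosh u+\beta^2(1-q)/2$. It\^o's formula for $\Phi(t,Y_t)-Y_tM_t$
gives
\[
\E s(M_q)+\frac{\beta^2}2(1-q)=\Phi(0,0)-\frac{\beta^2}2\int_0^qt\,\zeta\,dt-\beta\int_0^q\E\varsigma_t\,dt,
\]
which is the same as
\begin{equation}
\E s(M_q)+\beta\int_0^q\E\varsigma_t\,dt=\mathcal F-O_q.
\label{ito}
\end{equation}
Take $q'>q$ close to $q$, and use $\E M_t^2$ as the time variable slightly beyond $q$. This extends $M$
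to $[0,q']$ with $0<\varsigma_t\le2\beta$ and $\E\varsigma_t^2=1$.

We repeat section III.D on $S_{q'}$, with $V=V_L$ and a real order parameter. Choose a smooth convex
function $\psi$ on $\R$ that equals $-\beta^2/u$ for $u\le-1/2$ and is at most $-\beta^2/u$ for $u<0$.
Replace $h$ and $\Theta$ by
\[
h(b;D)=b+\psi(D-b),\qquad\Theta=\sum_j(b_j^2-\hat b_j^2)\ge0,\qquad b_0=L+2\beta.
\]
Then $\partial_Dh>0$, and $\pm\partial_bh>0$ when $\pm b\ge b_0$ and $|D|\le L$. The form $Q$ again has
$n$ positive squares. Hence Lemma 4, the identity (\ref{key}) and the bounds (\ref{inter}) hold with the
same proofs.

Put $\Lambda_0(\nu)=\min_b\bar h(b;\nu)$, a continuous function of $\nu$. By convexity in $b$ and
Lemma 4, $\bar h\le\Lambda_0(\nu)+\eps$ at the stationary points once $n$ is large. Moreover,
\[
\Lambda_0(\nu)\le\inf_{b>\max{\rm supp}\,\nu}\Big[b+\beta^2\int\frac{\nu(dD)}{b-D}\Big],
\]
and the right side is the upper end of the support of $\nu\boxplus{\rm sc}_{\beta^2}$ \cite{biane}. The
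mass that this law gives to $(\Lambda_0(\nu)-\eps,\infty)$ is therefore positive. It is also lower
semicontinuous in $\nu$, so by compactness it exceeds $3\alpha$ for some
$\alpha=\alpha(\eps,L)\in(0,1-q')$.

For $k\le\alpha N$, Lemma 2 and (\ref{inter}) now give $\mu\ge\Lambda_0(\nu)-2\eps$, and hence
$\partial_tf_t\ge-2\eps$. Lemma 1 yields, almost surely for large $N$,
\[
c_k\big(F_{V_L}|_{S_{q'}}\big)\ge\min_{\bf b}U_{\hat{\bf b}}(0,0)-2\eps .
\]

It remains to bound $U(0,0)$. For $0<\varsigma\le2\beta$, the tangent to $\psi$ at $-\beta/\varsigma$
gives $\psi(u)\ge2\beta\varsigma+\varsigma^2u$. Therefore, on $I_j$,
\[
\partial_tU+\tfrac12\varsigma^2\partial_x^2U\le\tfrac12\hat b_j(\varsigma^2-1)-\beta\varsigma .
\]
Apply It\^o's formula to $U(t,M_t)$. The term in $\hat b_j$ has zero mean, and $V_L\ge s$. For every
${\bf b}$ we obtain
\[
U_{\hat{\bf b}}(0,0)\ge\E s(M_{q'})+\beta\int_0^{q'}\E\varsigma_t\,dt.
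\]
By (\ref{ito}) the right side tends to $\mathcal F-O_q$ as $q'\downarrow q$.

Finally, choose $L$ so large that $C/\sqrt L<q'-q$, with $C$ as in (\ref{prox}) on the sphere $S_{q'}$.
The map $m_L$, followed by a scaling, then takes the relevant superlevel set into $T_q$. No index is
lost, and the loss in value tends to zero with $q'-q$ and $\eps$. Choosing $q'$ and $\eps$ first, then
$L$, and then $\alpha$, we obtain the lower bound.\fin

\section{Conclusions}

Theorems 1 and 2 give the quenched distribution of the min-max levels of even mean-field spin glasses
at fixed self-overlap, for regular soft spins and for the Ising TAP functional. A min-max over $N$
random coupled variables is reduced to a deterministic min-max over an order parameter. The whole
reduction is contained in (\ref{key}): the order of a saddle fixes its Lagrange multiplier, and
stationarity in the complex order parameter reproduces the same number. If the equations
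(\ref{saddle}) have several solutions, the rule (\ref{Pn}) says which value to take.

This gives one rigorous form to the idea of \cite{acgpt} that topology ties the stationary points of the
TAP free energy to the static functional. It also shows how close saddles come to the band edge. By
Theorems 2 and 3, for $\beta>1$ any fixed neighbourhood of the equilibrium free energy of the SK model
contains, for large $N$, stationary points on the shell $q=q_\beta$ of every order up to a positive
fraction of $N$.

These points solve the TAP equations with a Lagrange multiplier for the self-overlap, and they need not
solve the unconstrained equations. We locate their levels, and we do not count the stationary points
that cancel in pairs. We have not excluded jumps of $E_V$ or $E_{TAP}$, which would be gaps in the
spectrum, and we do not know when (\ref{saddle}) has a unique solution. The levels $c_k$ with $k\ge2$
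fixed also remain open, since there the multiplier depends on outlying eigenvalues of the Hessian.

\end{document}
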